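# Compressor Gain and the Critical Triggering Threshold in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nash equilibrium (NE) seeking algorithm SETC-DNES, an agent transmits a compressed difference only when it is far from the last message sent, relative to the uncompressed difference. Otherwise the last message is reused. We ask how large the relative threshold may be for a given compressor. We consider i.i.d. bounded thresholds with a bounded density, and positively homogeneous compressors with bounded gain. If the lower end of the threshold distribution exceeds the compressor's peak gain, there is a strongly monotone quadratic game on which no stepsizes give global convergence. For greedy compressors and for positively aligned isotropic compressors, this bound is sharp. Below it, small stepsizes give mean-square linear convergence for every restricted strongly monotone Lipschitz game on every strongly connected digraph. For unbiased compressors with a Lipschitz law, the same holds below the root-mean-square gain, so compression noise can enlarge the admissible range. In dimension $n$, the critical threshold is exactly $\sqrt{s/n}$ for Top-$s$, $\sqrt{n/s}$ for unbiased Rand-$s$, and $1$ for stochastic $\infty$-norm quantization. The analysis of random compressors rests on the fact that, for a frozen input, the reused message is a reversible Markov chain.

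## I. INTRODUCTION

In distributed NE seeking, each player estimates the joint action and exchanges this estimate with its neighbors. Gradient play of this kind converges linearly under monotonicity assumptions [1], also over unbalanced digraphs [2]. Since the messages grow with the number of players, much work has gone into reducing communication.

One approach shortens the messages. Chen et al. [3] compressed the difference between an estimate and a slowly updated reference, following an idea from distributed learning [4]. Ren et al. [5] recently obtained linear convergence with logarithmic bit rates. Another approach sends fewer messages, using deterministic [6] or stochastic [7] event triggers.

Several methods combine the two. Singh et al. [8] and Zhao et al. [9] use vanishing absolute thresholds. The method LAQ [10] compares successive quantized gradients and forces an upload after a fixed delay. The method CLAG [11] admits any triggering constant, but it tests the uncompressed error and freezes its reference during silence.

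The algorithm SETC-DNES of Chen, Huo, Wu, Dey and Shi [12] couples the two mechanisms more tightly. Its trigger compares two *compressed* messages, and during silence the last message keeps being *added to the reference*. Theorem 2 of [12] asserts linear convergence for all values of the trigger parameters. The standard argument for relative triggers [6] suggests a much smaller range. It treats the event error as a bounded perturbation, and for unbiased compressors it requires a mean threshold below one. This leads to our question: *how large a threshold can a given compressor tolerate?*

Neither of these two answers is right in general. Let $\underline\ell$ be the lower end of the threshold distribution. Let $\sigma_2$ and $\sigma_\infty$ be the smallest root-mean-square gain and the smallest peak gain of the compressor over all input directions. Our results, under the assumptions of Section II, are as follows.

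1. With small stepsizes, SETC-DNES converges linearly in mean square if $\underline\ell<\sigma_2$ and the compressor is unbiased up to a positive factor, with a Lipschitz law. For greedy compressors and positively aligned isotropic compressors, $\underline\ell<\sigma_\infty$ suffices (**Theorem 1**).
2. If $\underline\ell>\sigma_\infty$, then on every network there is a quadratic game with a divergent trajectory for every choice of stepsizes (**Theorem 2**). In particular, Theorem 2 of [12] needs a restriction on its trigger parameter.
3. We obtain necessary and sufficient conditions for five standard compressors (**Corollary 2**). For Rand-$s$, the critical threshold $\sqrt{n/s}$ grows as the compression becomes more aggressive.
4. For four of these compressors, supercritical thresholds cause divergence with positive probability from an open set of initial values, in a Cournot-type game with $n\ge3$ players and stepsizes satisfying $\gamma\eta<2$ (**Theorem 3**).

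To our knowledge, these are the first sharp conditions for a trigger that acts on compressed values. They concern convergence only, and we do not claim that large thresholds minimize the total number of bits.

The proofs borrow several ideas. The reversibility in Section III is that of a Metropolis independence sampler [13]. The passage from sets to functions is the co-area step in Cheeger-type inequalities [14]. Freezing a slow variable is standard in stochastic approximation [15], and the Perron-weighted norm follows [2]. The main new ingredients are the cut inequality of Lemma 1 and the message-dependent Lyapunov function of Lemma 4.

*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The all-ones vector is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, and $t_+=\max\{t,0\}$. The letter $K$ denotes a finite constant that may change from line to line.

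## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents. Agent $i$ gives weight $w_{ij}\ge0$ to messages from agent $j$.

**Assumption 1.** The matrix $W=[w_{ij}]$ is row-stochastic, its diagonal is positive, and its digraph is strongly connected.

Let $\pi$ be the positive probability vector with $\pi^\top W=\pi^\top$, and let $\pi_{\min}$ be its smallest entry. Let $\lambda_W$ be the operator norm of $W$ on $\{y:\pi^\top y=0\}$ for the norm $(\sum_i\pi_iy_i^2)^{1/2}$. Jensen's inequality gives $\sum_i\pi_i(Wy)_i^2\le\sum_i\pi_iy_i^2$. By Assumption 1, equality holds only for constant $y$, so $\lambda_W<1$.

### B. Compressors

A compressor maps $z\in\mathbb R^n$ to a random vector $\mathcal C(z)\in\mathbb R^n$ with law $\nu_z$. Each use draws independent randomness.

**Assumption 2.** For $t>0$, $\mathcal C(tz)$ has the law of $t\,\mathcal C(z)$. There is $R$ such that $\|\mathcal C(z)\|\le R\|z\|$ almost surely for every $z$.

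The *root-mean-square gain* and the *peak gain* are
$$
\sigma_2=\inf_{\|z\|=1}\big(\mathbb E\|\mathcal C(z)\|^2\big)^{1/2},\qquad
\sigma_\infty=\inf_{\|z\|=1}\operatorname{ess\,sup}\|\mathcal C(z)\| .
$$
Thus $\sigma_2\le\sigma_\infty$. We study three classes of compressors.

**Class U (unbiased up to a factor).** There are $m>0$ and $\Lambda$ such that $\mathbb E\,\mathcal C(z)=mz$ and, for all $z,z'$ and every 1-Lipschitz function $f$,
$$
|\mathbb Ef(\mathcal C(z))-\mathbb Ef(\mathcal C(z'))|\le\Lambda\|z-z'\|. \tag{1}
$$
If $m=1$ and $\mathbb E\|\mathcal C(z)-z\|^2=C\|z\|^2$ for all $z$, then $\sigma_2=\sqrt{1+C}$.

**Class I (isotropic and positively aligned).** For every orthogonal $O$, $\mathcal C(Oz)$ has the law of $O\,\mathcal C(z)$. For $z\ne0$, the product $\langle\mathcal C(z),z\rangle$ is almost surely nonnegative and has positive mean. Compressors applied in a uniformly random basis are the typical examples.

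Here (1) holds with $\Lambda=R$. Indeed, for $z,z'\neq0$, a planar rotation followed by a scaling maps $z$ to $z'$, and hence $\nu_z$ to $\nu_{z'}$. This map differs from the identity by $\|z'-z\|/\|z\|$ in operator norm.

**Class G (greedy).** The compressor is deterministic, and there is a norm $N$ such that $\mathcal C(z)$ is a positive multiple of a subgradient of $N$ at each $z\ne0$. Here $\sigma_2=\sigma_\infty$.

### C. Problem Formulation

Agent $i$ chooses $x_i\in\mathbb R$ to minimize $J_i(x)$. Write $F_i=\partial J_i/\partial x_i$ and $F=(F_1,\dots,F_n)^\top$.

**Assumption 3.** Each $J_i$ is convex and differentiable in $x_i$, and each $F_i$ is $L$-Lipschitz. There are an NE $x^\star$ and $\mu>0$ such that $\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$.

Then $F(x^\star)=0$. Taking $x=x^\star+\mathbf e_i$ shows that $\mu\le L$.

In SETC-DNES [12], agent $i$ keeps an estimate $x_{(i),k}\in\mathbb R^n$ of the joint action and a reference $h_{i,k}$. At iteration $k$ it forms
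$$
z_{i,k}=x_{(i),k}-h_{i,k},\qquad q_{i,k}=\mathcal C(z_{i,k}).
$$
Its last transmitted message is $u_{i,0}=q_{i,0}$ and, for $k\ge1$,
$$
u_{i,k}=\begin{cases}q_{i,k},&\text{if }\|q_{i,k}-u_{i,k-1}\|>\ell_{i,k}\|z_{i,k}\|,\\ u_{i,k-1},&\text{otherwise.}\end{cases} \tag{2}
$$
Stack these vectors as the rows of $X_k,H_k,Z_k,Q_k,U_k$, and put $\tilde F(X)=\operatorname{Diag}(F_1(x_{(1)}),\dots,F_n(x_{(n)}))$. With stepsizes $\alpha,\gamma,\eta>0$, the updates are
$$
\begin{aligned}
H_{k+1}&=H_k+\alpha U_k,\\
X_{k+1}&=X_k-\gamma(I-W)(H_k+U_k)-\gamma\eta\tilde F(X_k).
\end{aligned} \tag{3}
$$
The initial values $X_0,H_0$ are arbitrary and deterministic. We write $X^\star=\mathbf 1x^{\star\top}$ and $F_a(X)=(I-W)X+\eta\tilde F(X)$.

The trigger of [12] is (2) with $\ell_{i,k}=\ln(\kappa/\zeta_{i,k})$, where $\kappa>1$ and $\zeta_{i,k}$ is random in $(a,1)$ with $a>0$. That paper allows stationary ergodic $\zeta_{i,k}$. We treat the independent case.

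**Assumption 4.** The thresholds $\ell_{i,k}$ are i.i.d. copies of a variable $\ell\in[0,\bar\ell]$ whose density is bounded by $B$. They are independent of the compressors' randomness.

Let $\underline\ell=\operatorname{ess\,inf}\ell$. For uniformly distributed $\zeta_{i,k}$, we have $\underline\ell=\ln\kappa$. With $M=R+\bar\ell$, rule (2) gives
$$
\|u_{i,k}\|\le M\|z_{i,k}\|. \tag{4}
$$

**Definition 1.** The law of $\ell$ is *admissible* for $\mathcal C$ if, for every network and game satisfying Assumptions 1 and 3, there are stepsizes, a constant $K$ and $\rho<1$ such that, for all initial values and all $k$,
$$
\mathbb E\|X_k-X^\star\|^2\le K\rho^k\big(\|X_0-X^\star\|^2+\|Z_0\|^2\big).
$$

Our problem is to determine the admissible laws.

## III. CONVERGENCE BELOW THE COMPRESSOR GAIN

Throughout this section, Assumptions 1–4 hold, together with the condition
$$
\mathcal C\text{ is in class U and }\underline\ell<\sigma_2,\quad\text{or}\quad \mathcal C\text{ is in class I or G and }\underline\ell<\sigma_\infty. \tag{5}
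$$

### A. Dynamics of the Reused Message

We first consider classes U and I. Put $\phi_y(u,q)=\mathbb P(\ell\|y\|<\|q-u\|)$. For the input $y$, the transition operator of rule (2) is
$$
P_yf(u)=f(u)+\int\phi_y(u,q)\big(f(q)-f(u)\big)\,\nu_y(dq).
$$
Fix a unit vector $z$, and write $\nu,\phi,P$ for $\nu_z,\phi_z,P_z$. Since $\phi$ is symmetric, bounded measurable functions $f,g$ satisfy
$$
\int f\,(I-P)g\,d\nu=\frac12\iint\big(f(q)-f(q')\big)\big(g(q)-g(q')\big)\phi(q,q')\,\nu(dq)\nu(dq'). \tag{6}
$$
Thus $P$ is self-adjoint on $L^2(\nu)$. In particular, if the stored message has the law of a fresh message, it keeps that law.

The chain need not be irreducible, so it may be trapped at one message or in a set of messages. The next lemma shows that every such trap points along $z$ on average. Define
$$
\omega(u)=\int\phi(u,q)\,\nu(dq),\qquad \Phi(S)=\int_S\int_{S^c}\phi(q,q')\,\nu(dq')\nu(dq).
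$$

**Lemma 1.** In classes U and I, there are $c,A>0$, independent of the unit vector $z$, such that for all $\|u\|\le M$ and all Borel sets $S$,
$$
\langle u,z\rangle\ge c-A\,\omega(u),\qquad \int_S\langle q,z\rangle\,\nu(dq)\ge c\,\nu(S)-A\,\Phi(S). \tag{7}
$$

*Proof. Class U.* We use only that $\nu$ is supported in the ball of radius $R$, has mean $mz$ with $m>0$, and has second moment at least $\sigma^2$ for some $\sigma>\underline\ell$. Note that $m\le R$.

Choose $\lambda\in(\underline\ell,\sigma)$ and set
$$
p=\mathbb P(\ell<\lambda)>0,\quad \Delta=\sigma^2-\lambda^2,\quad c=\tfrac14\min\{m,\Delta/R\},\quad A=\frac{2M^2}{pm}.
$$
If $\|q-u\|\ge\lambda$, then $\phi(u,q)\ge p$. Hence, for $\|q\|,\|u\|\le M$,
$$
\|q-u\|^2\le\lambda^2+2mA\,\phi(u,q). \tag{8}
$$
Integrating in $q$ gives $\sigma^2-2m\langle u,z\rangle\le\lambda^2+2mA\,\omega(u)$. Since $\Delta/(2m)\ge c$, this proves the first inequality.

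For the second, let $y=\int_Sq\,d\nu$ and $y'=\int_{S^c}q\,d\nu$. Then
$$
\int_S\int_{S^c}\|q-q'\|^2=\nu(S^c)\int_S\|q\|^2+\nu(S)\int_{S^c}\|q\|^2-2\langle y,y'\rangle\ge\sigma^2\nu(S)\nu(S^c)-2\langle y,y'\rangle .
$$
We bound the left side by (8) and use $y+y'=mz$. This yields
$$
m\langle y,z\rangle=\|y\|^2+\langle y,y'\rangle\ge\|y\|^2+\tfrac12\Delta\,\nu(S)\nu(S^c)-mA\,\Phi(S).
$$
If $\nu(S^c)\le m/(2R)$, then $\|y\|\ge m-\|y'\|\ge m/2$, so the first term on the right is at least $mc\,\nu(S)$. Otherwise the second term is at least $mc\,\nu(S)$. Dividing by $m$ gives (7).

*Class I.* Choose $\underline\ell<\sigma<\sigma'<\sigma_\infty$. The set $E=\{q:\|q\|\ge\sigma'\}$ has positive $\nu$-measure. Put
$$
\epsilon=1-(\sigma/\sigma')^2,\qquad g=\epsilon+(1-\epsilon)\,1_E/\nu(E),\qquad \bar g=\max g .
$$
The probability measure $g\nu$ has second moment at least $\sigma^2$. It is invariant under orthogonal maps fixing $z$, so its mean is a multiple of $z$. The multiple is positive, because $\langle q,z\rangle\ge0$ almost surely and $g\ge\epsilon$.

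The first part therefore proves (7) for $g\nu$, with some constants $c',A'$. Since $\epsilon\le g\le\bar g$ and $\langle q,z\rangle\ge0$, (7) follows for $\nu$ with $c=c'\epsilon/\bar g$ and $A=A'\bar g$. By isotropy, these constants do not depend on $z$. ∎

**Lemma 2.** In classes U and I, let $u_t$ be the chain with operator $P$, started at a point $u$ with $\|u\|\le M$. For every $T\ge1$,
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\langle u_t,z\rangle\ge c-A\left(\frac1T+\sqrt{\frac{2\ln(1+T)}{T}}\right). \tag{9}
$$

*Proof.* Write $\omega=\omega(u)$. By self-adjointness and induction, the law of $u_t$ is $(1-\omega)^t\delta_u+g_t\nu$, where
$$
g_0=0,\qquad g_{t+1}=Pg_t+(1-\omega)^t\phi(u,\cdot).
$$
In particular, $0\le g_t\le t$. Put $g=\frac1T\sum_{t<T}g_t$ and $\beta=\frac1T\sum_{t<T}(1-\omega)^t$. Then $\int g\,d\nu=1-\beta$ and $\beta\omega\le1/T$. Telescoping gives
$$
(I-P)g=\beta\phi(u,\cdot)-g_T/T\le\beta\phi(u,\cdot).
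$$

Apply (6) with $f=\ln(1+g)$, which takes values in $[0,\ln(1+T)]$. Abbreviate $g=g(q)$ and $g'=g(q')$. For $g>g'$ we have $\ln(1+g)-\ln(1+g')\ge(g-g')/(1+g)$, so
$$
\iint\frac{(g-g')_+^2}{1+g}\,\phi\le\int f\,(I-P)g\,d\nu\le\frac{\ln(1+T)}T .
$$
Since $\iint(1+g)\phi\le2$, the Cauchy–Schwarz inequality gives
$$
\iint(g-g')_+\,\phi\le\sqrt{2\ln(1+T)/T}.
$$

Apply the second inequality in (7) to $S=\{g>\tau\}$ and integrate over $\tau>0$. We obtain
$$
\int g(q)\langle q,z\rangle\,\nu(dq)\ge c(1-\beta)-A\sqrt{2\ln(1+T)/T}.
$$
The first inequality in (7) gives $\beta\langle u,z\rangle\ge c\beta-A/T$. The sum of these two bounds is (9). ∎

### B. Convergence Analysis

Fix an agent and drop its index. Its difference vector satisfies
$$
z_{k+1}=z_k-\alpha u_k+v_k,\qquad v_k=x_{(i),k+1}-x_{(i),k}.
$$
Let $\mathcal F_k$ be generated by all randomness up to and including iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The vectors $u_k$, $v_k$ and $z_{k+1}$ are $\mathcal F_k$-measurable. All iterates are bounded at each finite time.

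For a block length $T$, define
$$
\Omega_k=\sum_{t=k}^{k+T-1}\|v_t\|,\qquad D_k=\Omega_k+\alpha\sum_{t=k}^{k+T-1}\|u_t\| .
$$
Any two of $z_k,\dots,z_{k+T}$ are within distance $D_k$. By (4), $D_k\le\Omega_k+\alpha MT(\|z_k\|+D_k)$. Hence, when $\alpha MT\le1/2$,
$$
D_k\le2\alpha MT\|z_k\|+2\Omega_k. \tag{10}
$$

We seek an $\mathcal F_k$-measurable $V_k$ with $\|z_k\|\le V_k\le K\|z_k\|$ such that, for all small $\alpha$,
$$
\mathbb E_kV_{k+T}^2\le V_k^2-c_*\alpha\|z_k\|^2+K\,\mathbb E_k\big[\alpha^2\|z_k\|^2+\|z_k\|\Omega_k+\Omega_k^2\big]. \tag{11}
$$
In Lemmas 3–5, the constants $T$, $c_*>0$, $K$ and the bound on $\alpha$ depend only on $\mathcal C$ and the law of $\ell$. If $z_k=0$, then (11) follows from (10), so we assume $z_k\ne0$.

**Lemma 3.** In classes U and I, inequality (11) holds with $V_k=\|z_k\|$.

*Proof.* Choose $T$ so that the right side of (9) is at least $c/2$. Condition on $\mathcal F_k$, and rescale so that $z=z_k$ is a unit vector. Let $f_0(u)$ be $\langle u,z\rangle$ truncated to $[-M,M]$, and put $f_j=P_z^jf_0$. Then $|f_j|\le M$.

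The function $\phi_z$ is $B$-Lipschitz in each argument. If $|f|\le M$ and $f$ is $L_f$-Lipschitz, then
$$
(u,q)\mapsto\phi_z(u,q)f(q)+(1-\phi_z(u,q))f(u)
$$
is $(L_f+2MB)$-Lipschitz in each argument. Hence $f_j$ is $(1+2MBj)$-Lipschitz.

For any $y$ and $\tau$, the events $\{\ell\|y\|<\tau\}$ and $\{\ell<\tau\}$ differ only if $|\ell-\tau|\le\bar\ell\|y-z\|$. Therefore $|\phi_y-\phi_z|\le2B\bar\ell\|y-z\|$. Together with (1), these facts give
$$
\sup_u|P_yf_j(u)-P_zf_j(u)|\le K\|y-z\|\qquad(j<T,\ y\in\mathbb R^n).
$$
For $t<T$, telescoping now yields
$$
\big|\mathbb E_kf_0(u_{k+t})-f_t(u_k)\big|=\Big|\sum_{j=1}^t\mathbb E_k\big[(P_{z_{k+j}}-P_z)f_{t-j}(u_{k+j-1})\big]\Big|\le K\,\mathbb E_kD_k .
$$

By (4), $|f_0(u_{k+t})-\langle u_{k+t},z\rangle|\le MD_k$. The frozen chain started at $u_k$ stays in the ball of radius $M$, so Lemma 2 gives $\sum_{t<T}f_t(u_k)\ge cT/2$. Undoing the rescaling, we obtain
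$$
\sum_{t<T}\mathbb E_k\langle u_{k+t},z_k\rangle\ge\tfrac12cT\|z_k\|^2-K\|z_k\|\,\mathbb E_kD_k .
$$
Finally,
$$
\|z_{k+T}\|^2\le\|z_k\|^2-2\alpha\sum_{t<T}\langle u_{k+t},z_k\rangle+2\|z_k\|\Omega_k+D_k^2 .
$$
The last two bounds and (10) give (11). ∎

For greedy compressors, an old message may increase $\|z_k\|$, while a fresh one may increase $N(z_k)$. We therefore use a function that depends on the stored message.

**Lemma 4.** In class G, inequality (11) holds for a suitable $V_k$.

*Proof.* Scale $N$ so that $\|z\|\le N(z)\le\chi\|z\|$, and let $N_*$ be the dual norm. Choose $\lambda\in(\underline\ell,\sigma_\infty)$ and set
$$
p=\mathbb P(\ell<\lambda)>0,\qquad \Delta=\sigma_\infty-\lambda,\qquad \epsilon=\frac{\Delta}{4R\chi}\le\frac14 .
$$

*Construction of $V_k$.* For a unit vector $e$, define
$$
\tau_e(z)=\langle z,e\rangle,\qquad N_e(z)=N_*(e)N(z),\qquad \rho_e=\frac{N_e-\epsilon\tau_e}{1+\epsilon},\qquad \psi_e=\max\{\tau_e,\rho_e\},
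$$
$$
V_e(z)=\big(\|z-\tau_e(z)e\|^2+\psi_e(z)^2\big)^{1/2}.
$$
We have $1/\chi\le N_*(e)\le1$ and $|\tau_e|\le N_e$. It follows that $\max\{|\tau_e|,N_e/2\}\le\psi_e\le N_e$, and that $\psi_e$ is $\chi$-Lipschitz. Consequently $V_e$ is $2\chi$-Lipschitz, and
$$
\|z\|\le V_e(z)\le2\chi\|z\|,\qquad \psi_e(z)\ge V_e(z)/(3\chi). \tag{12}
$$
If $e$ is the direction of $\mathcal C(z)$, the subgradient property gives $\tau_e(z)=N_e(z)$. In that case $V_e(z)=\|z\|$.

Let $e_t$ be the direction of $u_t$, with a fixed unit vector used when $u_t=0$. Put $V_t=V_{e_t}(z_t)$. A transmission resets this value to $\|z_t\|$, so $V_{t+1}\le V_{e_t}(z_{t+1})$ in all cases. With $y_t=z_{t+1}+\alpha u_t=z_t+v_t$, we get
$$
V_{t+1}\le V_t+2\chi\|v_t\|-G_t,\qquad G_t:=V_{e_t}(y_t)-V_{e_t}(z_{t+1})\ge-2\chi\alpha\|u_t\|. \tag{13}
$$
The points $y_t$ and $z_{t+1}$ have the same component orthogonal to $e_t$. By (12) and the convexity of $\psi\mapsto(\text{const}+\psi^2)^{1/2}$,
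$$
G_t\ge\frac{\psi_{e_t}(y_t)-\psi_{e_t}(z_{t+1})}{3\chi}\quad\text{whenever the right side is nonnegative.} \tag{14}
$$

*Three types of steps.* Call a step $t\in\{k,\dots,k+T-1\}$ *recent* if a transmission occurred in $(k,t]$. Call it *close* if $\|\mathcal C(z_{t+1})-u_t\|\le\lambda\|z_{t+1}\|$, and *stale* if it is neither recent nor close.

Suppose first that
$$
D_k\le\frac{\epsilon\|z_k\|}{3\chi^2}. \tag{15}
$$
Then every $z_j$ in the block has norm at least $\|z_k\|/2$. We drop the subscript $e_t$.

For a recent step, $u_t=\mathcal C(z_j)$ for some $j\in(k,t]$. The function $(1+\epsilon)(\tau-\rho)=(1+2\epsilon)\tau-N_{e_t}$ is $3\chi$-Lipschitz. At $z_j$ it equals $2\epsilon N_{e_t}(z_j)\ge\epsilon\|z_k\|/\chi$. By (15), it is nonnegative at $z_{t+1}$, so $\psi(z_{t+1})=\tau(z_{t+1})$. Therefore
$$
\psi(y_t)-\psi(z_{t+1})\ge\alpha\|u_t\|\ge\alpha\Delta\|z_k\|/2 .
$$

For a close step, put $z'=z_{t+1}$. The component of $u_t$ along $\mathcal C(z')$ is at least $\|\mathcal C(z')\|-\lambda\|z'\|\ge\Delta\|z'\|$. Thus $\Delta\|z'\|\le\|u_t\|\le2R\|z'\|$. The subgradient of $N$ at $z'$ in the direction $\mathcal C(z')$ has length at least $N(z')/\|z'\|\ge1$. Hence
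$$
N(y_t)-N(z')\ge\alpha\Delta\|z'\|,\qquad \tau(y_t)-\tau(z')=\alpha\|u_t\|\ge\alpha\Delta\|z'\|,
$$
$$
\rho(y_t)-\rho(z')\ge\alpha\|z'\|\,\frac{\Delta/\chi-2R\epsilon}{1+\epsilon}\ge\frac{\alpha\Delta\|z_k\|}{5\chi}.
$$
By (14), both recent and close steps satisfy $G_t\ge c\alpha\|z_k\|$, where $c=\Delta/(15\chi^2)\le M$.

For a stale step, $u_t=u_k$, so $G_t\ge-2\chi\alpha M\|z_k\|$. Let $\Xi\le T$ be the number of stale steps. Summing (13) gives
$$
V_{k+T}\le V_k+\Upsilon,\qquad \Upsilon:=9\chi\Omega_k-\alpha(cT-3\chi M\Xi)\|z_k\|. \tag{16}
$$

Now suppose that (15) fails, and let $\alpha$ be so small that $4\alpha MT\le\epsilon/(3\chi^2)$. Then (10) gives $\Omega_k>\alpha MT\|z_k\|$ and $D_k\le4\Omega_k$. By (13), $V_{k+T}\le V_k+8\chi\Omega_k$, so (16) holds again.

*Taking expectations.* Whether step $t$ is stale is determined by $\mathcal F_t$. A stale step is followed by a transmission at $t+1$ with conditional probability at least $p$. At most one stale step in the block is followed by a transmission. Hence $\mathbb E_k\Xi\le1/p$.

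Take $T=\lceil6\chi M/(cp)\rceil$. Then
$$
\mathbb E_k\Upsilon\le9\chi\,\mathbb E_k\Omega_k-\tfrac12\alpha cT\|z_k\|,\qquad |\Upsilon|\le K(\alpha\|z_k\|+\Omega_k).
$$
Both sides of (16) are nonnegative. Squaring it and using (12) proves (11). ∎

**Lemma 5.** There are $\alpha^\star\in(0,1]$ and $c_1,K_1>0$ such that, for $\alpha\le\alpha^\star$ and $\theta=1-c_1\alpha\in(0,1)$,
$$
\mathbb E\|Z_k\|^2\le K_1\theta^k\|Z_0\|^2+\frac{K_1}\alpha\sum_{t<k}\theta^{k-1-t}\,\mathbb E\|X_{t+1}-X_t\|^2. \tag{17}
$$

*Proof.* In (11), use $K\|z_k\|\Omega_k\le\frac14c_*\alpha\|z_k\|^2+\frac{K^2}{c_*\alpha}\Omega_k^2$, and take $K\alpha\le c_*/4$. For some $c_1>0$, this gives
$$
\mathbb EV_{k+T}^2\le(1-c_1T\alpha)\,\mathbb EV_k^2+\frac K\alpha\sum_{t=k}^{k+T-1}\mathbb E\|v_t\|^2 .
$$
For small $\alpha$, we have $1/2\le1-c_1T\alpha\le\theta^T$. For $j<T$, (4) gives $\|z_j\|\le2\|z_0\|+2\sum_{t<j}\|v_t\|$. Iterating from the remainder $j$ of $k$ modulo $T$ and summing over the agents yields (17). ∎

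**Lemma 6.** Let $0<\eta\le\eta^\star:=\mu\pi_{\min}(1-\lambda_W)/(8L^2)$ and $c_0=\eta\mu\pi_{\min}/4$. There is a norm $\mathcal N$ on $\mathbb R^{n\times n}$ such that, for all $\gamma\in(0,1]$ and all $X$,
$$
\mathcal N(X-\gamma F_a(X)-X^\star)\le(1-\gamma c_0)\,\mathcal N(X-X^\star).
$$

*Proof.* By the triangle inequality, it suffices to treat $\gamma=1$. Put $\bar x=X^\top\pi$ and
$$
\mathcal N_1^2=\sum_i\frac{(\bar x_i-x_i^\star)^2}{\pi_i},\qquad \mathcal N_2^2=\sum_i\pi_i\|x_{(i)}-\bar x\|^2 .
$$
A superscript $+$ refers to $X^+=WX-\eta\tilde F(X)$. Thus $\bar x_i^+=\bar x_i-\eta\pi_iF_i(x_{(i)})$.

Since $\eta\le\mu/L^2$, Assumption 3 gives
$$
\sum_i\frac{(\bar x_i-x_i^\star-\eta\pi_iF_i(\bar x))^2}{\pi_i}\le\mathcal N_1^2-(2\eta\mu-\eta^2L^2)\|\bar x-x^\star\|^2\le(1-\eta\mu\pi_{\min})\mathcal N_1^2 .
$$
The Lipschitz property also gives
$$
\sum_i\pi_i\big(F_i(x_{(i)})-F_i(\bar x)\big)^2\le L^2\mathcal N_2^2,\qquad \sum_i\pi_iF_i(x_{(i)})^2\le L^2(\mathcal N_1+\mathcal N_2)^2 .
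$$
Subtracting the $\pi$-mean is an orthogonal projection for the weighted norm. Therefore
$$
\mathcal N_1^+\le(1-2c_0)\mathcal N_1+\eta L\mathcal N_2,\qquad \mathcal N_2^+\le\lambda_W\mathcal N_2+\eta L(\mathcal N_1+\mathcal N_2).
$$
Take $\mathcal N=\mathcal N_1+\beta\mathcal N_2$ with $\beta=\mu\pi_{\min}/(4L)\le1/4$, so that $c_0=\eta L\beta$. The bound on $\eta$ gives $\eta L(1/\beta+1+\beta)\le2\eta L/\beta\le1-\lambda_W$. Hence $\mathcal N^+\le(1-c_0)\mathcal N$. ∎

**Theorem 1.** Let Assumptions 1–4 and condition (5) hold, and let $0<\eta\le\eta^\star$. Let $\alpha^\star$ be the constant of Lemma 5, which depends only on $\mathcal C$ and the law of $\ell$. There are $\varepsilon^\star,K>0$ such that, for $\alpha\le\alpha^\star$, $\gamma\le\varepsilon^\star\alpha$ and all initial values,
$$
\mathbb E\big[\|X_k-X^\star\|^2+\|Z_k\|^2\big]\le K\Big(1-\frac{\gamma\eta\mu\pi_{\min}}8\Big)^k\big(\|X_0-X^\star\|^2+\|Z_0\|^2\big).
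$$

*Proof.* The constants below do not depend on $\alpha$ or $\gamma$. By (3),
$$
X_{k+1}=X_k-\gamma F_a(X_k)+\gamma(I-W)(Z_k-U_k).
$$
Put $a_k=\mathbb E\,\mathcal N(X_k-X^\star)^2$ and $b_k=\mathbb E\|Z_k\|^2$. Lemma 6, (4) and the convexity of the square give
$$
a_{k+1}\le(1-\gamma c_0)a_k+\gamma K_2b_k .
$$
Since $F_a$ is Lipschitz and vanishes at $X^\star$,
$$
\mathbb E\|X_{k+1}-X_k\|^2\le\gamma^2K_3(a_k+b_k).
$$

Let $\rho=1-\gamma c_0/2$, and take $\varepsilon^\star\le\min\{1,c_1/c_0\}$. Then $\rho-\theta\ge c_1\alpha/2$. For a fixed horizon $j$, set $\hat a=\max_{k\le j}\rho^{-k}a_k$ and $\hat b=\max_{k\le j}\rho^{-k}b_k$. Summing geometric series in the recursion for $a_k$ and in (17) gives
$$
\hat a\le a_0+\frac{2K_2}{c_0}\hat b,\qquad \hat b\le K_1b_0+\frac{2K_1K_3}{c_1}\Big(\frac\gamma\alpha\Big)^2(\hat a+\hat b).
$$
For small $\varepsilon^\star$, these inequalities imply $\hat a+\hat b\le K(a_0+b_0)$, uniformly in $j$. ∎

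**Remark 1.** Let $\sigma_0=\inf_{\|z\|=1}\langle\mathbb E\,\mathcal C(z),z\rangle$. Treating the event error as a bounded perturbation gives only
$$
\mathbb E_{k-1}\langle u_k,z_k\rangle\ge(\sigma_0-\mathbb E\ell)\|z_k\|^2,
$$
which is useful when $\mathbb E\ell<\sigma_0$. Theorem 1 replaces the mean of $\ell$ by its essential infimum, and $\sigma_0$ by the gain, which can be far larger. The price is paid in $\alpha^\star$. The value produced by the proof shrinks as $\underline\ell$ approaches the gain or as small thresholds become rare.

## IV. DIVERGENCE ABOVE THE COMPRESSOR GAIN

Above the peak gain, an agent whose stored message is zero can stay silent while its error grows.

**Lemma 7.** Under Assumption 1, if $F$ is linear and strongly monotone, then $F_a$ is a linear bijection for every $\eta>0$.

*Proof.* Suppose that $F_a(X)=0$. Multiplying by $\pi^\top$ gives $\pi^\top\tilde F(X)=0$. Since $\tilde F(X)$ is diagonal and $\pi$ is positive, $\tilde F(X)=0$. Then $(I-W)X=0$, so $X=\mathbf 1x^\top$ with $F(x)=0$. Hence $X=0$. ∎

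**Theorem 2.** Let Assumptions 1, 2 and 4 hold. Suppose that some unit vector $y$ satisfies $\|\mathcal C(y)\|\le\underline\ell$ almost surely, as is the case when $\underline\ell>\sigma_\infty$. Then there is a strongly monotone quadratic game with the following property. For all $\alpha,\gamma,\eta>0$, there are initial values from which, almost surely, no agent transmits after iteration $0$ and $\|X_k-X^\star\|\to\infty$.

*Proof.* Choose $j$ with $|y_j|$ maximal, and any $i\ne j$. Let
$$
J_i(x)=\tfrac12\big(x_i-(y_i/y_j)x_j\big)^2,\qquad J_l(x)=\tfrac12x_l^2\quad(l\ne i).
$$
Since $|y_i/y_j|\le1$, the map $F$ is $\frac12$-strongly monotone. Moreover, $x^\star=0$ and $F_i(y)=0$. By Lemma 7, we may choose $X_0=H_0$ with $F_a(X_0)=-\mathbf e_iy^\top$.

We claim that, for all $k$,
$$
U_k=0,\qquad H_k=X_0,\qquad X_k=X_0+k\gamma\,\mathbf e_iy^\top .
$$
This holds at $k=0$, because $Z_0=0$. Suppose it holds at $k$. Then $\tilde F(X_k)=\tilde F(X_0)$, since $F_i(y)=0$. Thus (3) gives $H_{k+1}=X_0$ and $X_{k+1}-X_k=-\gamma F_a(X_0)=\gamma\mathbf e_iy^\top$.

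Every row $z$ of $Z_{k+1}$ is a nonnegative multiple of $y$. Hence $\|\mathcal C(z)-0\|\le\underline\ell\|z\|$ almost surely, and no agent transmits. This proves the claim. ∎

**Corollary 1.** Let Assumptions 2 and 4 hold. Suppose that $\mathcal C$ is in class G, in class I, or in class U with $\sigma_2=\sigma_\infty$. Then the law of $\ell$ is admissible if $\underline\ell<\sigma_\infty$, and it is not admissible if $\underline\ell>\sigma_\infty$.

**Remark 2.** Theorem 2 applies to the identity compressor with $\kappa\ge\mathrm e$, on any network. It therefore contradicts Theorem 2 in the arXiv version of [12] as stated. The discrepancy arises in equation (17) of that paper, which expands $X_{k+1}-H_{k+1}$ as if the reference were updated with the fresh message. The omitted term $\alpha(Q_k-U_k)$ has the same order as the contraction with which it competes.

**Remark 3.** The density in Assumption 4 is not used for class G or in Theorem 2. Those results also cover constant thresholds.

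## V. EXAMPLES

Table I lists five compressors. Top-$s$ keeps the $s$ largest coordinates in magnitude, with a fixed rule for ties. Rand-$s$ keeps $s$ uniformly chosen coordinates and multiplies them by $n/s$. In the norm-sign compressor, $\operatorname{sgn}0=1$.

The quantizer outputs the coordinates $\delta\lfloor z_j/\delta+\xi_j\rfloor$, where $\delta=2^{1-b}\|z\|_\infty$ and the $\xi_j$ are independent and uniform on $[0,1)$. Rotated Rand-$s$ is $n/s$ times a uniformly random orthogonal projection of rank $s$.

**TABLE I: Critical thresholds**

| Compressor | Class | Perturbation bound $\sigma_0$ | Critical threshold $\ell^\star$ |
|---|---|---|---|
| Top-$s$ | G | $s/n$ | $\sqrt{s/n}$ |
| Norm-sign $\lVert z\rVert_r\operatorname{sgn}z$, $2\le r\le\infty$ | G | $1$ | $n^{1/r}$ |
| Rand-$s$ | U | $1$ | $\sqrt{n/s}$ |
| $b$-bit stochastic quantizer | U | $1$ | $1$ |
| Rotated Rand-$s$ | I | $1$ | $n/s$ |

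**Corollary 2.** Under Assumption 4, the law of $\ell$ is admissible for a compressor in Table I if and only if $\underline\ell<\ell^\star$. For $\zeta_{i,k}$ uniform on $(a,1)$, the condition is $\kappa<\exp(\ell^\star)$, whatever the value of $a\in(0,1)$.

*Proof.* Assumption 2 holds in each case. Top-$s$ is greedy for $N(z)=\max_{|S|=s}\|z_S\|$, where $z_S$ is the restriction of $z$ to the index set $S$. Norm-sign is greedy for $N=\|\cdot\|_1$.

Rand-$s$ and the quantizer are unbiased. For Rand-$s$, using the same subset for $z$ and $z'$ gives (1) with $\Lambda=n/s$. For the quantizer, use the same $\xi_j$ and the identity $\mathbb E|\lfloor t+\xi_j\rfloor-\lfloor t'+\xi_j\rfloor|=|t-t'|$. Each output coordinate then changes in mean by at most
$$
|z_j-z_j'|+2^b|\delta-\delta'|\le3\|z-z'\| .
$$
Hence (1) holds with $\Lambda=3n$.

In the first four rows, $\sigma_2\ge\ell^\star$. This follows, respectively, from
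$$
\|\mathcal C(z)\|^2\ge\tfrac sn\|z\|^2,\qquad \sqrt n\|z\|_r\ge n^{1/r}\|z\|,\qquad \mathbb E\|\mathcal C(z)\|^2=\tfrac ns\|z\|^2,
$$
and Jensen's inequality. These four compressors also satisfy
$$
\|\mathcal C(z)\|\le\ell^\star\sqrt n\,\|z\|_\infty . \tag{18}
$$
Thus $\sigma_2=\sigma_\infty=\ell^\star$, and $\|\mathcal C(y)\|\le\ell^\star$ for $y=\mathbf 1/\sqrt n$.

Rotated Rand-$s$ is in class I, and its peak gain is $n/s$ at every unit vector. Theorems 1 and 2 now give the claim, including the case $\underline\ell=\ell^\star$. ∎

The simulations of [12] use the quantizer with $\kappa=1.5<\mathrm e$, which is in the admissible range.

The initial values in Theorem 2 are special. The next result shows that divergence also occurs on an open set, arbitrarily close to the critical threshold.

**Theorem 3.** Let Assumption 4 hold, let $\mathcal C$ be one of the first four compressors in Table I, and let $\underline\ell>\ell^\star$. Take $n\ge3$, $W=\mathbf 1\mathbf 1^\top/n$ and the strongly monotone game
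$$
J_i(x)=\frac12x_i^2+\frac{x_i}{n-1}\sum_{j\ne i}x_j .
$$
For all $\alpha,\gamma,\eta>0$ with $\gamma\eta<2$, there is a nonempty open set of initial values $(X_0,H_0)$ from which, with positive probability, no agent transmits after iteration $0$ and every agent's action diverges.

*Proof.* The Jacobian of $F$ is symmetric, with smallest eigenvalue $(n-2)/(n-1)>0$. The linear map $\tilde F$ is a projection onto the diagonal matrices. Let $\mathcal P=\mathrm{id}-\tilde F$ and $S=\mathbf 1\mathbf 1^\top-2I$. Then $\tilde F(S)=0$. Since $I-W+S/n$ is diagonal,
$$
\mathcal PS=S,\qquad \mathcal P(I-W)=-S/n .
$$
The map $\mathcal A=\mathrm{id}-\gamma\eta\tilde F$ has the powers $\mathcal A^t=\mathcal P+(1-\gamma\eta)^t\tilde F$, and $|1-\gamma\eta|<1$.

Let $\epsilon>0$ be small. Below, the constants in $O(\cdot)$ do not depend on $\epsilon$, $k$ or the initial values. Choose $Z_0$ within distance $\epsilon$ of $-S$ for norm-sign, and within distance $\epsilon$ of $I$ otherwise.

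With positive probability, $U_0=U^\circ+O(\epsilon)$, where:

- $U^\circ=I$ for Top-$s$;
- $U^\circ=-n^{1/r}S$ for norm-sign;
- $U^\circ=(n/s)I$ for Rand-$s$, on the event that every agent keeps its own coordinate;
- $U^\circ=I$ for the quantizer, on the event that all off-diagonal entries are rounded to zero.

In each case, $(I-W)U^\circ=\vartheta(I-W)$ for some $\vartheta>0$.

Choose $H_0$ so that $G=-\gamma F_a(H_0)$ satisfies $\|G-S/\epsilon\|<1$. By Lemma 7, these choices define a nonempty open set of initial values.

If there is no transmission at iterations $1,\dots,k-1$, then (3) gives
$$
Z_k=\mathcal A^kZ_0-k\alpha U_0+\sum_{t<k}\mathcal A^{k-1-t}\big[G-\gamma(1+t\alpha)(I-W)U_0\big].
$$
Substituting the formula for $\mathcal A^t$, we obtain for $k\ge1$
$$
Z_k=\frac k\epsilon S-\gamma\alpha\binom k2\mathcal P\big((I-W)U_0\big)+O(k)=\varsigma_k\big(S+O(\epsilon)\big),
$$
where
$$
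\varsigma_k=\frac k\epsilon+\frac{\gamma\alpha\vartheta}n\binom k2 .
$$

All entries of $S$ are $\pm1$. Hence every row $z$ of $Z_k$ satisfies $\sqrt n\|z\|_\infty\le(1+O(\epsilon))\|z\|$. Since $\varsigma_k\ge1/\epsilon$, every row $u$ of $U_0$ satisfies $\|u\|=O(\epsilon)\|z\|$. By (18), for small $\epsilon$,
$$
\|\mathcal C(z)-u\|\le(\ell^\star+O(\epsilon))\|z\|<\underline\ell\|z\| .
$$
Thus there is no transmission at iteration $k$, and by induction there is none after iteration $0$. The diagonal entries of $X_k=Z_k+H_0+k\alpha U_0$ then tend to $-\infty$ at the order $k^2$. ∎

**Remark 4.** By (6), the frozen chain started from $\nu_z$ transmits with probability $\mathbb P(\|q-q'\|>\ell\|z\|)$ at every step, where $q,q'$ are independent compressions of $z$. For Rand-$s$ at $z=\mathbf 1$, with $n\to\infty$ and $s/n\to f\in(0,1)$, the ratio $\|q-q'\|^2/\|z\|^2$ tends in probability to $2(1/f-1)$. This limit is below $(\ell^\star)^2\to1/f$ exactly when $f>1/2$.

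For $f<1/2$, subcritical thresholds therefore suppress almost no messages of this chain. Its silence must come from supercritical draws of $\ell$. Theorem 1 allows such draws with any probability less than one, which identifies a concrete role for a stochastic trigger.

**Remark 5.** Some structure beyond the gain is needed for the stability of the reference update. Let $n=2$, and let $\mathcal C$ be the rotation by an angle $\theta\in(0,\pi/2)$, so that $\sigma_2=\sigma_\infty=1$. Suppose that $v_k=0$ and that a message is sent when $\|z\|=1$.

After $j$ further steps, with $t=\alpha j$, we have $\|z\|^2=1-2t\cos\theta+t^2\ge\sin^2\theta$, and the fresh message is at distance $t$ from the stored one. The next transmission thus requires $t>\underline\ell\sin\theta$. If $\underline\ell>2\cot\theta$, then $\|z\|$ grows by at least a fixed factor greater than one between transmissions. It also grows without bound if transmissions stop. This happens at arbitrarily small thresholds as $\theta\to\pi/2$.

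## VI. CONCLUSION AND FUTURE WORK

We have determined the critical relative threshold of SETC-DNES, with independent thresholds of bounded density, for greedy compressors, positively aligned isotropic compressors, Rand-$s$ and stochastic $\infty$-norm quantization. In these cases it equals the peak gain of the compressor, and only the lower end of the threshold distribution matters. For other compressors in class U, laws with $\underline\ell<\sigma_2$ are admissible and laws with $\underline\ell>\sigma_\infty$ are not, and the range in between is unresolved. The optimal stepsizes, the number of transmissions in closed loop, and temporally dependent thresholds also remain to be studied.

## REFERENCES

[1] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," arXiv:1809.07383.

[2] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981.

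[3] X. Chen, Y. Wu, X. Yi, M. Huang, and L. Shi, "Linear convergent distributed Nash equilibrium seeking with compression," arXiv:2211.07849.

[4] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[5] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022.

[6] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[7] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, 2015.

[8] N. Singh, D. Data, J. George, and S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization," arXiv:1910.14280.

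[9] W. Zhao, A. Xie, Y. Wu, X. Yi, and X. Ren, "A communication-efficient and differentially-private distributed generalized Nash equilibrium seeking algorithm for aggregative games," arXiv:2503.08494.

[10] J. Sun, T. Chen, G. B. Giannakis, and Z. Yang, "Communication-efficient distributed learning via lazily aggregated quantized gradients," arXiv:1909.07588.

[11] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, "3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation," arXiv:2202.00998.

[12] X. Chen, W. Huo, Y. Wu, S. Dey, and L. Shi, "An efficient distributed Nash equilibrium seeking with compressed and event-triggered communication," arXiv:2311.13994.

[13] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, vol. 22, no. 4, 1994.

[14] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, no. 2, 1988.

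[15] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
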